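\documentclass[letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\def\T{{\mathcal T}}
\def\F{{\mathcal F}}
\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\var{\operatorname{Var}}

\begin{document}

\title[Sharp Thresholds for Dynamics Identification]{Sharp Thresholds for Dynamics Identification by Maximum-Variance Experimental Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Maximally Informative Next Experiment (MINE) design, which measures a system where the posterior variance of the model output is largest. Dinh, Rundell and Buzzard proved that the posterior mean of the output, the Expected Dynamics Estimator (EDE), is consistent once the parameters or the outputs are discretized. We determine how far consistency survives without discretization, at a fixed true parameter. Let the likelihood be $\exp(-\beta\sum\text{residual}^2)$ and let the noise be Gaussian with variance $\sigma^2$. If the output sensitivities have constant rank $\ell$ and $\beta\sigma^2\ell<1$, the EDE converges uniformly and almost surely at rate $n^{-1/2}$, up to logarithms. No identifiability is needed. If $\beta\sigma^2\ell>1$, it can fail with probability arbitrarily close to one, even in an identifiable model. Without a rank condition, the EDE is consistent in every smooth two-parameter model when $2\beta\sigma^2<1$, while it fails in an explicit three-parameter model with exact data. These results follow from theorems on the prior mass of small balls, which also contain the discretized case.
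\end{abstract}

\maketitle

\textbf{AMS subject classification.} 62L05, 62K20, 62F15, 92C45.

\section{Introduction}
Measurements of a cellular process are costly, and a mechanistic model can indicate which ones are worth making. The MINE algorithm \cite{Dong,Donahue} weights each parameter vector $\omega$ by its fit to the data and takes the next measurement at the time $t$ where the output $f(\omega,t)$ has the largest weighted variance. The weighted mean of the output is the EDE.

Dinh, Rundell and Buzzard \cite{DRB} proved that the EDE converges to the true dynamics under this design when the parameter space is finite, or when the measurement times and output values are finite. With noise they need a finite time grid and, for the usual quadratic likelihood, a growth condition on the numbers of replicates. They give no rates. They also observe that on a continuous parameter space the design might settle on wrong dynamics, and leave open whether this happens.

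Work on related designs avoids this difficulty in one of three ways. The first is finiteness, as in the analysis of variance-driven queries by Dasgupta and Tosh \cite{DT}. The second is to draw the truth from the prior and use the exact likelihood. In this setting Kujala \cite{Kujala}, following Paninski \cite{Paninski}, proves consistency of information maximization at almost every parameter, and Bect, Bachoc and Ginsbourger \cite{BBG} treat Gaussian process priors. Such results say nothing about a specified parameter. The third is saturated identifiability, which requires any $N$ distinct design points to determine all $N$ parameters. It is used for adaptive D-optimal design by Pronzato \cite{Pronzato} and by Freise, Gaffke and Schwabe \cite{FGS}, and it excludes unidentifiable models.

We make none of these assumptions, leave the algorithm unchanged, and ask two questions.
\begin{enumerate}
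\item[(A)] For a fixed true parameter, when does the EDE converge, and how fast?
\item[(B)] Can it fail when those conditions are violated?
\end{enumerate}

The answers involve three numbers. Suppose the prior gives mass at least $c\delta^a$ to the ball of radius $\delta$ around the true dynamics, and at most $K\delta^b$ to every such ball. Let $\kappa=2\beta\sigma^2$, so that $\kappa=0$ for exact data and $\kappa=1$ for the exact Gaussian posterior. For $\kappa<1$ we prove convergence at a polynomial rate whenever
\begin{equation}\label{threshold}
a-(1-\kappa)b<2,
\end{equation}
and we construct counterexamples whenever the left side exceeds $2$ and $b$ is a positive integer. In a model of constant rank $\ell$ we have $a=b=\ell$, and \eqref{threshold} becomes $\beta\sigma^2\ell<1$. For these models we remove the restriction $\kappa<1$ and obtain the parametric rate, up to logarithms, all the way to the threshold.

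Several tools are borrowed. The lower bound on a normalizing constant by prior mass is standard \cite{GGV}. Tempered likelihoods, and sums of fractional powers over cells, appear in the consistency proofs of \cite{WH} and \cite{Walker}. A supermartingale built from the normalizing constant is used in \cite{DT} for finite classes. Our counterexamples are instances of incomplete learning, as in \cite{LR}, and the noisy one exploits the logarithmic gap between sequential and retrospective least squares fits \cite{Wei}. A comparable need to temper by the dimension is known for Thompson sampling \cite{HB}.

\bigskip
Section~\ref{framework} fixes the setting. Section~\ref{exact} answers (A) for exact data (Theorem~\ref{ThmExact}). Section~\ref{noisy} treats noise: general priors (Theorem~\ref{ThmNoise}), two parameters (Theorem~\ref{ThmTwo}), constant rank (Theorem~\ref{ThmRegular}) and finite grids (Theorem~\ref{ThmGrid}). Section~\ref{failure} answers (B). Supporting lemmas are proved in Section~\ref{lemmas}, and Section~\ref{example} gives a biochemical example.

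\section{Mathematical framework}\label{framework}
\subsection{Model formulation}
The parameter space $\Omega$ carries a prior probability $p_0$, and measurements may be made in a compact set $\T\subset[0,T]$. The output $f(\omega,t)$ is measurable in $\omega$, and the functions $f_\omega=f(\omega,\cdot)$ are uniformly bounded and equicontinuous on $\T$. The true dynamics $g$ is continuous, and we put $h_\omega=f_\omega-g$. We fix a probability measure $\mu$ with support $\T$ and write $\|\cdot\|_\mu$ and $\|\cdot\|_\infty$ for the norms of $L^2(\mu)$ and $C(\T)$. The letters $c,K$ denote positive constants that may change from line to line.

The data are $d_i=g(t_i)+\epsilon_i$. There is a filtration $(\F_n)$ such that $\epsilon_n$ and $t_{n+1}$ are $\F_n$-measurable and
\[
\EE[e^{\lambda\epsilon_{n+1}}\mid\F_n]\le e^{\lambda^2\sigma^2/2}\qquad(\lambda\in\RR).
\]
Independent $N(0,\sigma^2)$ errors are the main example.

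\subsection{The EDE and the design criterion}
For $\beta>0$ and $r\ge1$, let
\begin{equation}\label{post}
dp_n(\omega)\propto\exp\Big(-\beta\sum_{i=1}^n|d_i-f(\omega,t_i)|^r\Big)dp_0(\omega).
\end{equation}
In \cite{DRB}, $\beta=1$. We write $E_n$ and $\var_n$ for mean and variance under $p_n$. The EDE is $\hat D_n(t)=E_nf(\omega,t)$. Throughout, the design satisfies the relaxed MINE criterion of \cite{DRB}: for a fixed $C\ge1$,
\begin{equation}\label{mine}
v_n:=\max_{t\in\T}\var_nf(\omega,t)\le C\var_nf(\omega,t_{n+1}).
\end{equation}
The original MINE criterion is $C=1$. We measure error by
\[
R_n=E_n\|h_\omega\|_\mu^2\ge\|\hat D_n-g\|_\mu^2.
\]
The functions $\hat D_n$ are equicontinuous and $\mu$ has full support, so $R_n\to0$ implies $\|\hat D_n-g\|_\infty\to0$.

\subsection{Mass exponents}
\begin{definition}
The model has exponents $(a,b)$, where $a\ge b\ge0$, if for all $0<\delta\le1$ and $\varphi\in L^2(\mu)$,
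\[
p_0(\|h_\omega\|_\infty\le\delta)\ge c\delta^a,\qquad p_0(\|f_\omega-\varphi\|_\mu\le\delta)\le K\delta^b.
\]
\end{definition}
The second condition always holds with $b=0$.

\begin{definition}
The model is smooth if $\Omega$ is a finite disjoint union of compact $N$-dimensional boxes, $p_0$ has a density bounded above and away from zero, $\omega\mapsto f_\omega\in C(\T)$ is $C^1$ on a neighborhood of $\Omega$ in $\RR^N$, and $g=f_{\omega_0}$ for some $\omega_0\in\Omega$. Its rank at $\omega$ is the dimension of the span of the functions $\partial f_\omega/\partial\omega_i$. It is regular of rank $\ell\ge1$ if the rank is $\ell$ throughout that neighborhood and $\omega_0$ is interior to $\Omega$.
\end{definition}
An ODE model with $C^1$ data, whose solutions exist on $[0,T]$, has the required differentiability. A regular model may have $\ell$ much smaller than $N$.

\begin{lemma}\label{LemExp}
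a) If $p_0(h_\omega=0)>0$, the model has exponents $(0,0)$.

b) A smooth model has exponents $(N,0)$. If its rank is at least $\ell$ on $\Omega$, it has exponents $(N,\ell)$.

c) A regular model of rank $\ell$ has exponents $(\ell,\ell)$, and $\|h_\omega\|_\infty\le K\|h_\omega\|_\mu$.

d) In a smooth model that is analytic in $\omega$, replace $p_0$ by the Jeffreys prior of a finite set $S\subset\T$, with density proportional to
\[
\Big(\det\sum_{\tau\in S}\nabla_\omega f(\omega,\tau)\nabla_\omega f(\omega,\tau)^\top\Big)^{1/2}.
\]
If this is positive at $\omega_0$ and $\mu$ has an atom at each point of $S$, the model has exponents $(N,N)$.
\end{lemma}

\section{EDE consistency for noise-free data}\label{exact}
\begin{theorem}\label{ThmExact}
Suppose $d_i=g(t_i)$ and the model has exponents $(a,b)$. Let $r\ge1$ and $s=\max(r,2)$. Then
\[
\|\hat D_n-g\|_\infty^2\le\max_tE_nh_\omega(t)^2\le Kn^{a/r-(b+2)/s}.
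\]
The middle term also tends to zero whenever $a\le\min(r,2)$.
\end{theorem}

The case $a=b=0$ contains Theorems 3.2--3.4 of \cite{DRB}. For $r\ge2$ the theorem covers all regular models and all smooth models with $N\le2$.

The idea is to work with the unnormalized variance. It never increases, and each measurement removes an amount of total weight that controls it. It must therefore decay at a definite rate. If the EDE were wrong, the parameters near the truth would alone contribute more variance than this rate permits.

To make this precise, write $dp_n=q_n\,dp_0/Z_n$ for a positive weight $q_n$ with integral $Z_n$, and set
\begin{gather*}
V_n(t)=Z_n\var_nf(\omega,t)=\min_{y\in\RR}\int(f(\omega,t)-y)^2q_n\,dp_0,\\
W_n=\int V_n\,d\mu,\qquad A_n(\delta)=\int_{\|h_\omega\|_\infty\le\delta}q_n\,dp_0.
\end{gather*}

\begin{lemma}\label{LemRisk}
For any data and $\delta>0$, we have $E_nh_\omega(t)^2\le2\delta^2+3V_n(t)/A_n(\delta)$. Hence $R_n\le2\delta^2+3W_n/A_n(\delta)$.
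\end{lemma}

\begin{proof}[Proof of Theorem~\ref{ThmExact}]
Take $q_n=e^{-\beta Q_n}$, where $Q_n(\omega)=\sum_{i\le n}|h_\omega(t_i)|^r$. Both $Z_n$ and $Z_nv_n=\max_tV_n(t)$ are nonincreasing. Since $h$ is bounded, $e^{-\beta|h|^r}\le1-c|h|^s$. Jensen's inequality gives
\begin{equation}\label{drop}
Z_{n+1}\le Z_n\big(1-c[E_nh_\omega(t_{n+1})^2]^{s/2}\big),
\end{equation}
and so $Z_{n+1}\le Z_n(1-cv_n^{s/2})$ by \eqref{mine}.

By Markov's inequality, the set $\{\|f_\omega-\hat D_n\|_\mu^2\le2v_n\}$ has $p_n$-probability at least $1/2$. As $q_n\le1$,
\begin{equation}\label{Zv}
Z_n\le Kv_n^{b/2}.
\end{equation}
If $b>0$, it follows that $Z_{n+1}\le Z_n(1-cZ_n^{s/b})$. Thus $Z_n^{-s/b}$ increases by at least a constant at each step, and $Z_n\le Kn^{-b/s}$. This bound is trivial for $b=0$.

Let $n'=\lfloor n/2\rfloor$. For $n'\le k<n$,
\[
Z_k-Z_{k+1}\ge cZ_k^{1-s/2}(Z_kv_k)^{s/2}\ge cZ_{n'}^{1-s/2}(Z_nv_n)^{s/2}.
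\]
Summing yields $n(Z_nv_n)^{s/2}\le KZ_{n'}^{s/2-1}(Z_{n'}-Z_n)$. Therefore $Z_nv_n\le Kn^{-(b+2)/s}$. Since $Z_n$ converges, also $Z_nv_n=o(n^{-2/s})$.

For $\delta=n^{-1/r}$ we have $A_n(\delta)\ge ce^{-\beta}n^{-a/r}$. Lemma~\ref{LemRisk} now gives
\[
\max_tE_nh_\omega(t)^2\le2n^{-2/r}+Kn^{a/r}Z_nv_n.
\]
Both claims follow, because $a\ge b$, $s\ge r$ and $2r/s=\min(r,2)$.
\end{proof}

\section{EDE consistency with noisy data}\label{noisy}
We now let $\sigma>0$ and $\kappa=2\beta\sigma^2$. Unless stated otherwise, $r=2$ and
\[
q_n(\omega)=\exp\Big(2\beta\sum_{i\le n}\epsilon_ih_\omega(t_i)-\beta Q_n(\omega)\Big).
\]
A wrong parameter can now have weight larger than one by fitting the noise, so \eqref{Zv} is no longer available.

\subsection{General priors}
\begin{theorem}\label{ThmNoise}
Suppose the model has exponents $(a,b)$, $\kappa<1$, and $a-(1-\kappa)b<2$. Put $\gamma=(a-b)/(2-\kappa b)\in[0,1)$. Then, almost surely,
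\[
R_n=O\big(n^{-1+\gamma}(\log n)^K\big).
\]
In particular, the EDE converges uniformly to $g$.
\end{theorem}

The weight gained by fitting noise is limited by the size of the region in which the posterior lies. That size is in turn measured by $R_n$. We obtain an inequality with $R_n$ on both sides, and solve it at one well-chosen step in each dyadic range.

\begin{lemma}\label{LemMart}
a) For $0<\theta\le1/\kappa$, each $q_n(\omega)^\theta$ is a supermartingale. If $\theta<1/\kappa$, then
\[
\EE[q_{n+1}(\omega)^\theta\mid\F_n]\le q_n(\omega)^\theta\big(1-ch_\omega(t_{n+1})^2\big).
\]

b) If $\kappa<1$ and $x$ is $\F_n$-measurable, then $\EE[W_{n+1}e^{x\epsilon_{n+1}}\mid\F_n]\le e^{Kx^2}W_n$. In particular, $W_n$ is a supermartingale.

c) Suppose the model has exponents $(a,b)$. Let $m=2^j$ and $\delta=m^{-1/2}/j$. Almost surely, for all large $j$ and all $n\le4m$, we have $A_n(\delta)\ge c\delta^a$.

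d) For a bounded predictable sequence $(x_i)$, almost surely
\[
\Big|\sum_{i\le n}\epsilon_ix_i\Big|=O\Big(\Big(1+\sum_{i\le n}x_i^2\Big)^{1/2}\log\log n\Big).
\]
\end{lemma}

Ville's inequality states that a nonnegative supermartingale exceeds $\lambda$ times its initial value with probability at most $1/\lambda$. With the Borel--Cantelli lemma it gives the following principle.
\begin{itemize}
\item[(V)] For each $j$, take at most $j+1$ nonnegative supermartingales and a bounded stopping time $k$. Almost surely, for all large $j$, each of them satisfies $\sup_{n\ge k}M_n\le j^3M_k$.
\end{itemize}
We write $X\lesssim Y$ if, almost surely, $X\le j^KY$ for all large $j$, with $K$ deterministic.

\begin{proof}[Proof of Theorem~\ref{ThmNoise}]
Let $m$ and $\delta$ be as in Lemma~\ref{LemMart}(c).

\emph{Step 1: a step with small variance.} Put $\Delta_n=E_nh_\omega(t_{n+1})^2$. By Lemma~\ref{LemMart}(a), $Z_n\exp(c\sum_{i<n}\Delta_i)$ is a supermartingale. Since $Z_{2m}\ge c\delta^a$, (V) gives $\sum_{i<2m}\Delta_i=O(j)$. Let $k$ be the first index in $[m,2m)$ with $\Delta_k\le j^2/m$, or $2m$ if there is none. This is a stopping time, and $k<2m$ for large $j$. By \eqref{mine}, $v_k\lesssim\delta^2$.

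\emph{Step 2: the error at that step.} Put $\rho^2=R_k+\delta^2$ and $X=\rho^2/\delta^2\ge1$. Apply (V), from time zero, to the integrals of $q_n^{1/\kappa}$ over the sets $\{\|h_\omega\|_\mu\le2^i\delta\}$, $0\le i\le j$. Rounding $2\rho$ up to one of these radii gives
\[
\int_{\|h_\omega\|_\mu\le2\rho}q_k^{1/\kappa}\,dp_0\lesssim\rho^b.
\]
The set $G=\{\|f_\omega-\hat D_k\|_\mu^2\le4v_k,\ \|h_\omega\|_\mu\le2\rho\}$ has $p_k(G)\ge1/2$ and $p_0(G)\lesssim\delta^b$. By H\"older's inequality,
\[
Z_k\le2\int_Gq_k\,dp_0\lesssim\delta^{b(1-\kappa)}\rho^{b\kappa}=\delta^bX^{\kappa b/2}.
\]
Hence $W_k\le Z_kv_k\lesssim\delta^{2+b}X^{\kappa b/2}$. Lemmas~\ref{LemRisk} and~\ref{LemMart}(c) then give
\[
X\lesssim\delta^{b-a}X^{\kappa b/2}.
\]
Since $\kappa b<2$, we conclude that $X\lesssim\delta^{-2\gamma}$ and $W_k\lesssim\delta^{2+b-\gamma\kappa b}=\delta^{2+a-2\gamma}$.

\emph{Step 3: all later steps.} By (V), $\sup_{n\ge k}W_n\lesssim W_k$. Lemma~\ref{LemRisk} gives $R_n\lesssim\delta^{2-2\gamma}$ uniformly for $2m\le n\le4m$. These ranges cover all large $n$.
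\end{proof}

\subsection{Models with two parameters}
A general smooth model with $N=2$ has exponents $(2,0)$ and lies exactly on the boundary of \eqref{threshold}. Consistency still holds, but the proof cannot lose any logarithm.

\begin{theorem}\label{ThmTwo}
If $\kappa<1$ and the model has exponents $(2,0)$, then $R_n\to0$ almost surely. In particular, the EDE converges uniformly at every true parameter of every smooth model with $N\le2$.
\end{theorem}

\begin{proof}
Let $w(n)=\EE W_n$, which is nonincreasing. Lemma~\ref{LemMart}(a) and \eqref{mine} give $\EE Z_n-\EE Z_{n+1}\ge cw(n)$. Thus $w$ is summable, and
\begin{equation}\label{cond}
\sum_j2^jw(2^j)<\infty.
\end{equation}
Let $m=2^j$, let $\bar h$ be the prior average of $h_\omega$ over $\{\|h_\omega\|_\infty\le m^{-1/2}\}$, and put $S_n=-2\beta\sum_{l\le n}\epsilon_l\bar h(t_l)$. Jensen's inequality gives $A_n(m^{-1/2})\ge cm^{-1}e^{-S_n}$ for $n\le2m$. By Lemma~\ref{LemRisk}, it suffices to prove that
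\[
M_j:=\max_{m\le n\le2m}mW_ne^{S_n}\to0.
\]

Partition $\{1,\dots,2m\}$ into the sets $I_i$ of integers in $(m2^{-i},m2^{1-i}]$, $0\le i\le j+1$. Let $Y_n^i$ be $2^{2+i/2}$ times the part of $S_n$ with $l\in I_i$. Since $\sum_i2^{-2-i/2}<1$ and $\sum_ii2^{-i/2}<\infty$,
\[
e^{S_n}\le K\max\big(1,\max_ie^{Y_n^i-i}\big).
\]
Write $Y_n^i=\sum_{l\le n}x_l\epsilon_l$, and note that $\sum_lx_l^2\le128\beta^2$. By Lemma~\ref{LemMart}(b), $W_n\exp(Y_n^i-K\sum_{l\le n}x_l^2)$ is a supermartingale. It equals $W_n$ at $n=\lfloor m2^{-i}\rfloor$. Apply the maximal inequality to it from that time, and to $W_n$ from time $m$. For $\eta>0$ we get
\[
\PP(M_j>\eta)\le\frac K\eta\Big(2^jw(2^j)+\sum_{i=0}^{j+1}(2/e)^i\,2^{j-i}w(\lfloor2^{j-i}\rfloor)\Big).
\]
This is summable in $j$ by \eqref{cond}, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

\subsection{Regular models}
\begin{theorem}\label{ThmRegular}
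In a regular model of rank $\ell$ with $\beta\sigma^2\ell<1$, almost surely
\[
\|\hat D_n-g\|_\infty\le E_n\|h_\omega\|_\infty=O\big(n^{-1/2}(\log n)^K\big).
\]
\end{theorem}

The hypothesis is $\kappa\ell<2$, which allows $\kappa\ge1$ when $\ell=1$. In that case we replace $Z_n$ by a sum of fractional powers over small cells.

\begin{lemma}\label{LemCells}
Consider a regular model of rank one, and let $m=2^j$, $\delta=m^{-1/2}/j$. There is a deterministic finite partition of $\Omega$ into cells $B$, with points $\omega_B\in B$ and functions $h_B=h_{\omega_B}$, such that:
\begin{itemize}
\item[(i)] $\|h_\omega-h_B\|_\infty\le\delta$ on $B$, $p_0(B)\le K\delta$, and for any $L^2(\mu)$ ball of radius $x\delta$, at most $K(1+x)$ cells have $h_B$ in that ball;
\item[(ii)] almost surely, for all large $j$, all $n\le4m$ and all $\omega\in B$, each of $q_n(\omega)$ and $q_n(\omega_B)$ is at most $K$ times the other plus $m^{-10}$.
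\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{ThmRegular}]
For $\kappa<1$, use Theorem~\ref{ThmNoise} and Lemma~\ref{LemExp}(c). Otherwise $\ell=1$ and $1\le\kappa<2$. Fix $\theta\in(1/2,1/\kappa)$ and let $s=\theta/(1-\theta)>1$. Define
\[
w_B(n)=p_0(B)q_n(\omega_B),\quad\Phi_n=\sum_Bw_B(n)^\theta,\quad\Delta_n=\Phi_n^{-1}\sum_Bw_B(n)^\theta h_B(t_{n+1})^2.
\]
For large $j$ and $n\le4m$, the sum $\sum_Bw_B(n)$ is within constant factors of $Z_n\ge c\delta$. In particular $\Phi_{2m}\ge c\delta^\theta$, while $\Phi_0\le K/\delta$. Step 1 of Theorem~\ref{ThmNoise}, applied to $\Phi_n$, gives a stopping time $k\in[m,2m]$ with $\Delta_k\lesssim\delta^2$.

We first bound $y=1+v_k/\delta^2$. Let $P_B=w_B(k)/\sum_{B'}w_{B'}(k)$ and $x_B=\|h_B-E_kh_\omega\|_\mu/\delta$. Lemma~\ref{LemCells} gives $\sum_BP_Bx_B^2\le Ky$ and $\sum_B(y+x_B^2)^{-s}\le Ky^{1/2-s}$. By H\"older's inequality,
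\[
\sum_BP_B^\theta\le\Big(\sum_BP_B(y+x_B^2)\Big)^\theta\Big(\sum_B(y+x_B^2)^{-s}\Big)^{1-\theta}\le Ky^{(1-\theta)/2}.
\]
On the other hand, \eqref{mine}, Lemma~\ref{LemCells} and $P_B\le P_B^\theta$ give
\[
v_k\le K\Big(\delta^2+\sum_BP_Bh_B(t_{k+1})^2\Big)\le K\Big(\delta^2+\Delta_k\sum_BP_B^\theta\Big).
\]
Thus $y\lesssim y^{(1-\theta)/2}$, and $v_k\lesssim\delta^2$.

Next let $\rho^2=R_k+\delta^2$ and $X=\rho^2/\delta^2$. Applying (V) at dyadic radii as before,
\[
\sum_{\|h_B\|_\mu\le3\rho}w_B(k)^\theta\lesssim X^{1/2}\delta^\theta.
\]
These cells carry at least half of $p_k$, and $\theta<1$, so $Z_k\lesssim\delta X^{1/(2\theta)}$. Lemma~\ref{LemRisk} gives $X\lesssim X^{1/(2\theta)}$. Since $2\theta>1$, we obtain $X\lesssim1$ and $Z_k\lesssim\delta$.

Finally, let $z_B=1+\|h_B\|_\mu/\delta$. The supermartingale $U_n=\sum_B(w_B(n)z_B)^\theta$ satisfies
\[
U_k\le\Big(\sum_Bw_B(k)z_B^2\Big)^\theta\Big(\sum_Bz_B^{-s}\Big)^{1-\theta}\le K(Z_kX)^\theta\lesssim\delta^\theta.
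\]
By (V), $\sum_Bw_B(n)z_B\le U_n^{1/\theta}\lesssim\delta$ for $2m\le n\le4m$. Dividing by $Z_n\ge c\delta$ and using Lemma~\ref{LemCells} gives $E_n\|h_\omega\|_\mu\lesssim\delta$. Lemma~\ref{LemExp}(c) converts this to the uniform norm.
\end{proof}

\subsection{Finite grids}
If the times or the parameters are discretized, the noise level no longer matters. For finite $\T$, let $k_n(\tau)$ be the number of measurements at $\tau$ and $\bar d_n(\tau)$ their average. Following \cite{DRB}, consider for $r\ge2$ the weights
\begin{equation}\label{avg}
q_n(\omega)=\exp\Big(-\beta\sum_{\tau:\,k_n(\tau)>0}k_n(\tau)|f(\omega,\tau)-\bar d_n(\tau)|^r\Big).
\end{equation}
For $r=2$ they define the same distribution as \eqref{post}.

\begin{theorem}\label{ThmGrid}
Suppose the model has exponents $(a,b)$ with $a-b<2$. Assume either that $\T$ is finite and the weights are \eqref{avg}, or that $\Omega$ is finite and $r=2$. Then for all $\beta$ and $\sigma$, almost surely,
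\[
R_n\le n^{-(2+b-a)/r+o(1)}.
\]
\end{theorem}

This contains Theorem 4.2 of \cite{DRB} and removes its condition on replicates for $r=2$. By Lemma~\ref{LemExp}(d), it also applies on a grid to analytic models with any number of parameters under the Jeffreys prior, wherever that prior has positive density.

\begin{proof}
A tilde will denote quantities formed from the weights $\tilde q_n=e^{-\beta Q_n}$ along the realized design. Almost surely, for every $\eta>0$ and all large $n$,
\begin{equation}\label{compare}
|\log q_n-\log\tilde q_n|\le\eta(Q_n+\log n)\quad\text{on }\Omega.
\end{equation}
For finite $\Omega$ this follows from Lemma~\ref{LemMart}(d) with $x_i=h_\omega(t_i)$. For finite $\T$, take $x_i=1_{\{t_i=\tau\}}$ to get $k_n(\tau)|\bar d_n(\tau)-g(\tau)|^r=o(\log n)$, and use $\big||x-y|^r-|x|^r\big|\le\eta|x|^r+K_\eta|y|^r$.

Fix $L>0$. Where $Q_n$ exceeds a large multiple of $\log n$, \eqref{compare} makes both weights at most $n^{-L}$. Elsewhere their ratio is $n^{o(1)}$. Since $\tilde Z_n\ge cn^{-a/r}$, a large $L$ shows that each of $E_n\varphi$ and $\tilde E_n\varphi$ is at most $n^{o(1)}$ times the other plus $n^{-2}$, uniformly over $0\le\varphi\le K$. A variance is a minimum of such expectations, so \eqref{mine} gives
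\[
\tilde v_n\le n^{o(1)}\big(\tilde E_nh_\omega(t_{n+1})^2+n^{-2}\big).
\]

Inequalities \eqref{drop} and \eqref{Zv} hold for $\tilde q_n$ under any design. The first gives $\sum_{k<n}[\tilde E_kh_\omega(t_{k+1})^2]^{r/2}\le K\log n$, so some $k\in[n/2,n)$ has $\tilde v_k\le n^{-2/r+o(1)}$. The second gives
\[
\tilde Z_n\tilde v_n\le\tilde Z_k\tilde v_k\le n^{-(2+b)/r+o(1)}.
\]
Lemma~\ref{LemRisk} with $\delta=n^{-1/r}$ proves the bound for $\tilde R_n$, and the comparison transfers it to $R_n$.
\end{proof}

\section{EDE inconsistency beyond the thresholds}\label{failure}
Both examples use the original MINE criterion, $C=1$, with arbitrary tie-breaking. We specify the output directly. Any such output belongs to the ODE class of \cite{DRB}: take $\dot x=1$, $x(0)=0$, and observe $f(\omega,x)$.

\subsection{Three parameters and exact data}
Let $\T=[0,3\pi/2]$. For $1\le j\le4$, put $\tau_j=(j-1)\pi/2$ and
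\[
\phi_j(t)=\tfrac12\cos^2(2t)\cos^2(t-\tau_j)\big(1+\cos(t-\tau_j)\big).
\]

\begin{theorem}\label{ThmThree}
Fix $\beta>0$ and $r\ge1$. On $\Omega=[-2,2]^3$ with the uniform prior, let
\[
f(\omega,t)=(1-|\omega|^2)\big(\omega_1\phi_1(t)+\omega_2\phi_2(t)+\omega_3\phi_3(t)+\eta\phi_4(t)\big),
\]
and let $\omega_0=0$, so that $g=\eta\phi_4$. If $\eta>0$ is small and the data are exact, then $\hat D_n\to0\ne g$ uniformly.
\end{theorem}

Here $\omega_0$ is the only parameter that produces $g$. The rank is at least one everywhere, so the exponents are $(3,1)$. Thus, for exact data and $r\ge2$, neither $N\le2$ nor $a-b<2$ can be weakened to $N\le3$ or $a-b\le2$.

\begin{proof}
Write $\psi=1-|\omega|^2$ and $u=\psi\omega$. We have $\phi_j\ge0$, $\phi_j(\tau_i)=\delta_{ij}$ and $\sum_j\phi_j=\cos^2(2t)$, which is less than one off the nodes. By the triangle inequality for standard deviations, only nodes can maximize the variance. The outputs there are $u_1,u_2,u_3$ and $\eta\psi$.

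We show by induction that $\tau_4$ is never measured and that the counts $k_1,k_2,k_3$ at the other nodes differ by at most one. Suppose this holds after $n$ steps. Then $q_n=\exp(-\beta\sum_jk_j|u_j|^r)$, and $E_nu_j=0$ by symmetry. If $k_1>k_2$, averaging over the exchange of $\omega_1$ and $\omega_2$ shows that $E_n(u_1^2-u_2^2)<0$. The same holds for the other pairs. So among the first three nodes, only a least measured one can be chosen.

Put $\delta=(n+1)^{-1/r}$. On $|\omega|\le1/2$ we have $3/4\le\psi\le1$, so the integral of $\psi^2q_n$ over this ball is at most $K\delta^3$. The shell $\delta/4\le\psi\le\delta/2$ has volume at least $c\delta$, and on it $q_n\ge e^{-\beta}$ and $|u|^2\ge c\delta^2$. Hence $\int|u|^2q_n\,dp_0\ge c\delta^3$. Since $\psi^2\le4|u|^2$ for $|\omega|\ge1/2$,
\begin{equation}\label{psi}
E_n\psi^2\le K_0E_n|u|^2\le3K_0\max_j\var_nu_j,
\end{equation}
with $K_0$ independent of $n$ and $\eta$. If $3K_0\eta^2<1$, then $\tau_4$ is not chosen. This completes the induction.

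The shell also gives $Z_n\ge c\delta$, while $q_n$ is exponentially small where $|u|$ is bounded away from zero. Thus $E_n|u|^2\to0$, and $\hat D_n\to0$ by \eqref{psi}.
\end{proof}

\subsection{Regular models and noisy data}
\begin{theorem}\label{ThmTrap}
Let the errors be independent $N(0,\sigma^2)$ with $\sigma\ge0$, and let $r=2$, $\kappa=2\beta\sigma^2$ and $\alpha>0$. Suppose $\ell\ge1$ is an integer, $a\ge\ell$, and $a-(1-\kappa)\ell>2$. There is a model with exponents $(a,\ell)$, in which $\Omega$ is a union of two cubes in $\RR^\ell$, $f$ is $C^\infty$ and $\omega\mapsto f_\omega$ is injective, such that
\[
\PP\Big(\|\hat D_n-g\|_\infty\ge\frac1{4\sqrt\beta}\ \text{ for all }n\Big)\ge1-\alpha.
\]
If $\beta\sigma^2\ell>1$, the model can be taken regular of rank $\ell$ with the uniform prior.
\end{theorem}

In the construction, each wrong curve crosses the true one exactly where it is most sensitive to its parameter. MINE therefore measures near the estimated crossings and sees only noise. Following that noise gains a factor of about $n^{\kappa/2}$ in weight for each coordinate. The next lemma describes a single coordinate.

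\begin{lemma}\label{LemTrack}
Fix $\kappa\ge0$ and $0<\zeta<1$. For an integer $k_0$, let $\eta=k_0^{-1/4}$ and $J=[-\eta,\eta]$. For $i>k_0$, let $s_i$ be predictable and let $e_i$ be $N(0,\kappa)$ and independent of the past. For $m\ge k_0$, let $x_m$ be the least minimizer on $J$ of
\[
L_m(x)=\frac{k_0x^2}2+\sum_{i=k_0+1}^m\Big(\frac12\sin^2(x-s_i)-e_i\sin(x-s_i)\Big).
\]
Suppose that always $|s_{m+1}-x_m|\le\zeta m^{-1/2}$. With probability tending to one as $k_0\to\infty$, uniformly over such sequences, the following hold for all $m\ge k_0$:
\begin{itemize}
\item[(i)] $|x_m|\le\eta/2$, and $|L_m''/m-1|\le K\eta$ on $J$;
\item[(ii)] $\int_Je^{-L_m}\,dx\ge c(k_0)\,m^{-(1-\kappa)/2-K\zeta}$;
\item[(iii)] $\big(\sum_{i=k_0+1}^me_i\big)^2\le\zeta(m-k_0)\log m$.
\end{itemize}
Here $K$ depends only on $\kappa$, and $c(k_0)>0$ only on $k_0$ and $\kappa$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{ThmTrap}]
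Multiplying outputs and errors by $\sqrt{2\beta}$, we may assume that $\beta=1/2$ and the error variance is $\kappa$. We choose $\zeta$ small, then $k_0$ large, then $\varpi\in(0,1/2)$ small.

\emph{The model.} Divide $\T=[0,2\ell]$ into blocks $t=2j-1+s$, $|s|\le1$, $1\le j\le\ell$. Let $\chi$ be smooth and supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. Let $\Omega_0,\Omega_1$ be disjoint copies of $J^\ell$. On block $j$, set
\[
f(\omega,t)=\begin{cases}\chi(s)\,\omega_j,&\omega\in\Omega_0,\\ \chi(s)\sin(\omega_j-s),&\omega\in\Omega_1.\end{cases}
\]
The true parameter is the center of $\Omega_0$, so $g=0$. Give $\Omega_0$ prior mass $\varpi$, with density proportional to $\prod_j|\omega_j|^{a/\ell-1}$. Give $\Omega_1$ the rest, with density proportional to $e^{-k_0|\omega|^2/2}$. The map $\omega\mapsto f_\omega$ is injective of rank $\ell$, and the exponents are $(a,\ell)$. When $\kappa\ell>2$ we may take $a=\ell$. The model is then regular, and a smooth change of each coordinate makes the prior uniform.

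\emph{An auxiliary design.} Let $m_j$ be $k_0$ plus the number of measurements in block $j$. Define $L_{m_j}$ and $x_{m_j}$ from the data in that block. Call a point of block $j$ admissible if $m_j\le2\min_im_i$ and $|s-x_{m_j}|\le\zeta m_j^{-1/2}$. Follow MINE until it first proposes an inadmissible point. From then on, measure instead at $s=x_{m_j}$ in a least measured block.

Under this design $\max_jm_j\le3\min_jm_j$, so every block is measured infinitely often. Blocks are chosen predictably, so each successive error in a block is $N(0,\kappa)$ and independent of the past. For large $k_0$, whatever $\varpi$ is, the conclusions of Lemma~\ref{LemTrack} hold in all blocks with probability at least $1-\alpha$. We show that on this event every variance maximizer is admissible, so that the auxiliary design is MINE forever.

\emph{The true component stays light.} Conditional on either cube, the posterior is a product measure. On $\Omega_1$ its factors are proportional to $e^{-L_{m_j}}$. On $\Omega_0$, consider a block with $k=m-k_0$ measurements and error sum $S$. For $i=0,1$,
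\[
\int_J|x|^{i+a/\ell-1}e^{Sx-kx^2/2}\,dx\le K(k_0)\,m^{\zeta-(i+a/\ell)/2}.
\]
For $k\ge1$ this follows from (iii) and $Sx-kx^2/2\le S^2/k-kx^2/4$; for $k=0$ it is trivial.

Fix a block $j$, and put $m=m_j$, $P=p_n(\Omega_0)$ and $\nu=E_n[\omega_j\mid\Omega_0]$. Dividing by the lower bounds (ii) gives
\[
P+m^{1/2}P|\nu|\le K(k_0)\,\varpi\,m^{-(a-(1-\kappa)\ell)/2+K\ell\zeta}.
\]
Choose $\zeta$ so that the exponent is at most $-1$, and $\varpi$ so that $K(k_0)\varpi\le\eta$. Then
\begin{equation}\label{light}
P\le\eta/m,\qquad P|\nu|\le\eta m^{-3/2}.
\end{equation}

\emph{The maximizer is admissible.} Below, $o(\cdot)$ refers to $k_0\to\infty$, uniformly in $n$. Let $y=\omega_j-x_m$, distributed according to the posterior conditional on $\Omega_1$. By (i), $\sqrt m\,y$ has density proportional to $\exp(-(1+O(\eta))z^2/2)$ on an interval containing $[-k_0^{1/4}/2,k_0^{1/4}/2]$. Each of its moments is therefore the standard normal moment plus $o(1)$. Taylor expansion gives $E\sin y=o(m^{-1/2})$ and
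\[
\var\sin y=\frac{1+o(1)}m,\quad\operatorname{Cov}(\sin y,\cos y)=o(m^{-3/2}),\quad\var\cos y=O(m^{-2}).
\]
With $u=x_m-s$, the output variance is $\chi(s)^2F(u)$, where
\[
F(u)=(1-P)\var\sin(y+u)+P\var_n[\omega_j\mid\Omega_0]+P(1-P)\big(E\sin(y+u)-\nu\big)^2.
\]
Expand $\sin(y+u)=\sin y\cos u+\cos y\sin u$ and use \eqref{light}. We obtain $F(0)=(1+o(1))/m$ and
\[
F(u)-F(0)=-\frac{\sin^2u}m+o(m^{-1})u^2+o(m^{-3/2})|u|.
\]
Since $|u|<\pi/2$, we have $\sin^2u\ge0.4u^2$. For large $k_0$, therefore, $F(u)<F(0)$ whenever $|u|>\zeta m^{-1/2}$. Also $\chi\le1=\chi(x_m)$. Hence every maximizer in block $j$ has $|u|\le\zeta m_j^{-1/2}$, and the maximum there is $(1+o(1))/m_j$. A global maximizer thus lies in a block with $m_j\le2\min_im_i$, and it is admissible.

Finally, at $s=1/2$ in any block, $\hat D_n\le(1-P)\sin(\eta-1/2)+P\eta<-0.4$. Undoing the rescaling proves the claim.
\end{proof}

\section{Proofs of supporting lemmas}\label{lemmas}

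\subsection{Lemma~\ref{LemExp}}(Exponents of smooth models)
\begin{proof}
Part (a) is immediate. In (b), the exponent $a=N$ follows from Lipschitz continuity. At a point of rank at least $\ell$, choose $\ell$ bounded linear functionals on $L^2(\mu)$ whose values $y(\omega)$ at $f_\omega$ have independent gradients. Complete $y$ to $C^1$ coordinates $(y,z)$ ranging over a small box. An $L^2(\mu)$ ball of radius $\delta$ confines $y$ to a cube of side $K\delta$. Finitely many such charts cover $\Omega$, so $b=\ell$.

In (c), the derivatives $\partial_zf$ lie in the span of the $\partial_yf$. They are annihilated by the functionals, which are jointly injective on that span, so they vanish. Hence $f_\omega=H(y)$ in each chart, with
\begin{equation}\label{chart}
c|y-y'|\le\|H(y)-H(y')\|_\mu\le\|H(y)-H(y')\|_\infty\le K|y-y'|.
\end{equation}
The chart at $\omega_0$ gives $a=\ell$. The norm comparison follows from \eqref{chart} near each zero of $\omega\mapsto h_\omega$, and from compactness elsewhere.

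In (d), the density is continuous and positive at $\omega_0$, so $a=N$. By the Cauchy--Binet formula it is at most $K\sum_I|\det DF_I|$, where $F_I(\omega)=(f(\omega,\tau))_{\tau\in I}$ and $I$ runs over the $N$-element subsets of $S$. The fibers of an analytic map on a compact box have a uniformly bounded number of connected components \cite[Section 3]{BM}. In particular they contain a bounded number of points with $\det DF_I\ne0$. An $L^2(\mu)$ ball of radius $\delta$ confines $F_I$ to a cube of side $K\delta$, so the area formula bounds its prior mass by $K\delta^N$.
\end{proof}

\subsection{Lemma~\ref{LemRisk}}(From variance to error)
\begin{proof}
Let $y=E_nh_\omega(t)$. If $\|h_\omega\|_\infty\le\delta$, then $y^2\le2\delta^2+2(h_\omega(t)-y)^2$. Averaging over this set with weight $q_n$ gives $y^2\le2\delta^2+2V_n(t)/A_n(\delta)$. Add the variance $V_n(t)/Z_n\le V_n(t)/A_n(\delta)$.
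\end{proof}

\subsection{Lemma~\ref{LemMart}}(Martingale estimates)
\begin{proof}
Write $h=h_\omega(t_{n+1})$. The noise assumption gives
\[
\EE[q_{n+1}^\theta\mid\F_n]\le q_n^\theta e^{-\beta\theta(1-\kappa\theta)h^2},
\]
which proves (a) because $h$ is bounded. Likewise, for $\kappa<1$,
\[
\EE[q_{n+1}e^{x\epsilon_{n+1}}\mid\F_n]\le q_ne^{-\beta(1-\kappa)h^2+\kappa hx+\sigma^2x^2/2}\le q_ne^{Kx^2}.
\]
Part (b) follows, since $W_{n+1}\le\int\|f_\omega-\hat D_n\|_\mu^2\,q_{n+1}\,dp_0$.

For predictable $(x_i)$ and $\lambda\in\RR$,
\begin{equation}\label{expmart}
\exp\Big(\lambda\sum_{i\le n}\epsilon_ix_i-\frac{\lambda^2\sigma^2}2\sum_{i\le n}x_i^2\Big)
\end{equation}
is a supermartingale. If $|x_i|\le\delta=m^{-1/2}/j$, Ville's inequality with the best $\lambda$ gives
\begin{equation}\label{azuma}
\PP\Big(\max_{n\le4m}\Big|\sum_{i\le n}\epsilon_ix_i\Big|>1\Big)\le2e^{-j^2/(8\sigma^2)}.
\end{equation}
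Let $x_i$ be the prior average of $h_\omega(t_i)$ over $\{\|h_\omega\|_\infty\le\delta\}$. Outside the event in \eqref{azuma}, Jensen's inequality gives $A_n(\delta)\ge c\delta^ae^{-6\beta}$. The probabilities are summable, proving (c).

For (d), take $\lambda=\pm2^{-j}$, $j\ge0$, in \eqref{expmart}. By Ville's inequality and (V), these processes are bounded by $M(j+1)^3$ for one finite random $M$. With $U=\sum_{i\le n}x_i^2$, this gives
\[
\Big|\sum_{i\le n}\epsilon_ix_i\Big|\le2^{-j}\sigma^2U+2^j\log\big(M(j+1)^3\big).
\]
Choose $2^j\le\sqrt{1+U}<2^{j+1}$, so that $j=O(\log n)$.
\end{proof}

\subsection{Lemma~\ref{LemCells}}(Cells in rank one)
\begin{proof}
Cover $\Omega$ by finitely many charts satisfying \eqref{chart}. Cut each $y$-range into intervals of length comparable to, and at most, $\delta/K$. Pull them back to $\Omega$ and make the resulting sets disjoint. This gives (i). In the same way, choose $O(m^2)$ points such that every $\omega$ has a chosen point $\omega'$ in its own cell with $\|h_\omega-h_{\omega'}\|_\infty\le m^{-2}$.

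Apply \eqref{azuma} to each $h_{\omega'}-h_B$, and note that $\PP(\sum_{i\le4m}|\epsilon_i|>m^2)=O(1/m)$. Also apply Ville's inequality at level $e^{2j}$ to \eqref{expmart}, with $x_i=h_B(t_i)$ and $\lambda=1/(2\sigma^2)$. The total failure probability is summable in $j$. Hence, almost surely, for large $j$, $n\le4m$ and $\omega\in B$,
\[
\Big|\sum_{i\le n}\epsilon_i(h_\omega-h_B)(t_i)\Big|\le2,\qquad2\sum_{i\le n}\epsilon_ih_B(t_i)\le\tfrac12Q_n(\omega_B)+Kj.
\]
Moreover $|Q_n(\omega)^{1/2}-Q_n(\omega_B)^{1/2}|\le2/j$. If $Q_n(\omega_B)\le j^2$, these bounds give $|\log q_n(\omega)-\log q_n(\omega_B)|\le K$. Otherwise both weights are at most $e^{-cj^2}\le m^{-10}$.
\end{proof}

\subsection{Lemma~\ref{LemTrack}}(A posterior that follows the noise)
\begin{proof}
Put $u_m=x_m-s_{m+1}$ and $H_m=\max(L_m''(x_m),m/2)$. With probability tending to one as $k_0\to\infty$, (iii) and the following bounds hold for all $m\ge k_0$, where the sums run over $k_0\le i<m$:
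\begin{gather}
|e_{m+1}|\le m^{1/10},\qquad\sum|e_{i+1}|\le(1+\kappa)m,\label{g1}\\
\Big|\sum\frac{e_{i+1}\cos u_i}{H_i}\Big|\le\frac\eta4,\qquad\sum\frac{e_{i+1}^2}i\ge\kappa\log\frac m{k_0}-1,\label{g2}\\
\sum e_{i+1}\sin u_i\ge-(1+\kappa)\zeta\log m.\label{g3}
\end{gather}
Indeed, (iii) follows from the law of the iterated logarithm, and \eqref{g1} from Gaussian tails and the strong law. For \eqref{g2}, apply Doob's inequality to the two centered sums, whose variances are $O(1/k_0)=o(\eta^2)$. For \eqref{g3}, apply Ville's inequality at level $k_0^\zeta$ to $\exp(-\sum e_{i+1}\sin u_i-\frac\kappa2\sum\sin^2u_i)$, and use $\sum u_i^2\le\zeta^2\log m$. All these probability bounds are uniform in $(s_i)$. We work on this event.

On $J$ we have $|x-s_i|\le3\eta$. Hence \eqref{g1} gives $|L_m'''|\le Km$ and
\[
L_m''(x)=k_0+\sum_{i=k_0+1}^m\big(\cos2(x-s_i)+e_i\sin(x-s_i)\big)=m(1+O(\eta)).
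\]
In particular $H_m=L_m''(x_m)$.

We prove $|x_m|\le\eta/2$ by induction, starting from $x_{k_0}=0$. If it holds up to $m$, then $L_m'(x_m)=0$ and
\[
L_{m+1}'(x_m)=(\sin u_m-e_{m+1})\cos u_m.
\]
By strong convexity $|x_{m+1}-x_m|\le Km^{-9/10}$, so $x_{m+1}$ is interior to $J$. Between these two points, $L_{m+1}''=H_m+O(m^{1/10})$. The mean value theorem gives
\[
x_{m+1}-x_m=\frac{e_{m+1}\cos u_m}{H_m}+O(m^{-3/2}).
\]
Summing and using \eqref{g2}, we get $|x_{m+1}|\le\eta/4+Kk_0^{-1/2}\le\eta/2$. This proves (i).

Since $x_{m+1}$ is an interior minimizer,
\[
L_{m+1}(x_{m+1})=L_m(x_m)+\tfrac12\sin^2u_m-e_{m+1}\sin u_m-\frac{1+O(\eta)}{2m}L_{m+1}'(x_m)^2.
\]
Here $L_{m+1}'(x_m)^2=e_{m+1}^2+O(m^{-2/5})$. Sum, use \eqref{g2} and \eqref{g3}, and take $k_0$ so large that $\eta\le\zeta$. We find
\[
-L_m(x_m)\ge(\kappa/2-K\zeta)\log m-K(k_0).
\]
Integrating $e^{-L_m}$ over $|x-x_m|\le m^{-1/2}$, where $L_m\le L_m(x_m)+1$, proves (ii).
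\end{proof}

\section{A biochemical example}\label{example}
The first simulation in \cite{DRB} concerns the reaction chain $A\to B\to C$ with rates $(k_1,k_2)\in[0.1,10]^2$, initial state $(1,0,0)$ and observed species $B$. One of its runs uses continuous parameters, the whole interval $[0,180]$, $\beta=1$ and $\sigma^2=0.01$. That setting lies outside the theorems of \cite{DRB}.

Here $N=2$ and $\kappa=0.02$, so Theorem~\ref{ThmTwo} gives almost sure uniform convergence for every pair of true rates. Moreover
\[
B(t)=k_1t-\tfrac12k_1(k_1+k_2)t^2+O(t^3),
\]
and the map $(k_1,k_2)\mapsto(k_1,k_1(k_1+k_2))$ has Jacobian $k_1\ne0$. The rank is therefore two everywhere. For interior true rates, Theorem~\ref{ThmRegular} gives the error bound $O(n^{-1/2}(\log n)^K)$, and it does so for every $\sigma^2<1/2$.

\section{Conclusion}
MINE identifies the dynamics without discretization in a wide class of models, but not in all. For regular models the guarantee changes at $\beta\sigma^2\ell=1$: below this value the EDE has nearly the parametric rate, and above it the EDE can stay wrong forever. In particular, the exact Gaussian posterior can fail once $\ell\ge3$. The theorems also supply remedies. In a regular model one can take $\beta<1/(\sigma^2\ell)$ or restrict measurements to a finite grid. Failures caused by a drop in rank, as in Theorem~\ref{ThmThree}, are removed at full-rank parameters of analytic models by a Jeffreys prior.

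Some questions remain open. We have not settled the boundary case $\beta\sigma^2\ell=1$, and we do not claim that the rates are optimal when $a>b$ or $r<2$. Model mismatch, treated in \cite{DRB} after discretization, is not addressed here.

\begin{thebibliography}{99}
\bibitem{BBG} J. Bect, F. Bachoc and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli} 25, 2019.
\bibitem{BM} E. Bierstone and P. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 1988.
\bibitem{DT} S. Dasgupta and C. Tosh. Structural query-by-committee. arXiv:1803.06586.
\bibitem{DRB} V. Dinh, A. E. Rundell and G. T. Buzzard. Experimental design for dynamics identification of cellular processes. arXiv:1311.3261.
\bibitem{Donahue} M. M. Donahue, G. T. Buzzard and A. E. Rundell. Experiment design through dynamical characterisation of non-linear systems biology models utilising sparse grids. \emph{IET Syst. Biol.} 4, 2010.
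\bibitem{Dong} W. Dong et al. Systems biology of the clock in \emph{Neurospora crassa}. \emph{PLoS ONE} 3, e3105, 2008.
\bibitem{FGS} F. Freise, N. Gaffke and R. Schwabe. Convergence of least squares estimators in the adaptive Wynn algorithm for a class of nonlinear regression models. arXiv:1909.03763.
\bibitem{GGV} S. Ghosal, J. K. Ghosh and A. W. van der Vaart. Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 2000.
\bibitem{HB} N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790.
\bibitem{Kujala} J. V. Kujala. Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. \emph{Bernoulli} 22, 2016.
\bibitem{LR} T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. \emph{Adv. Appl. Math.} 3, 1982.
\bibitem{Paninski} L. Paninski. Asymptotic theory of information-theoretic experimental design. \emph{Neural Comput.} 17, 2005.
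\bibitem{Pronzato} L. Pronzato. One-step ahead adaptive D-optimal design on a finite design space is asymptotically optimal. \emph{Metrika} 71, 2010.
\bibitem{Walker} S. Walker. New approaches to Bayesian consistency. \emph{Ann. Statist.} 32, 2004.
\bibitem{WH} S. Walker and N. L. Hjort. On Bayesian consistency. \emph{J. R. Stat. Soc. B} 63, 2001.
\bibitem{Wei} C. Z. Wei. On predictive least squares principles. \emph{Ann. Statist.} 20, 1992.
\end{thebibliography}

\end{document}
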